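# How Much History Makes Label Acquisition Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that chooses among fixed prediction rules can buy labels before it commits. With Dirichlet priors and a price per label, the best way to buy them is well defined, but it is the solution of an exponentially large planning problem. We determine how closely an efficient policy can approach that solution. The answer depends on the prior strength $\alpha$, the smallest prior count of a class over which the candidates disagree. On instances of size $Z$, a one-step rule comes within a factor $O(Z^{12/\alpha}\ln^2 Z)$ of the optimal adaptive cost. Under the randomized Gap Exponential Time Hypothesis, this form of dependence is necessary. Polylogarithmic approximation is possible when $\alpha=\Omega(\ln Z/\ln\ln Z)$ and impossible when $\alpha=o(\ln Z/\ln\ln Z)$. The hardness holds for one batch, two classes and independent, identical priors. Below the threshold, a short pilot restores the polylogarithmic factor at an additive cost of about the square root of the label price.

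## 1 Introduction

Suppose that several prediction rules are available for an incoming batch and one must be deployed. A label scores all of them on one input, and each label has a price. The controller must decide where to query and when to stop.

Zhang et al. (2026) give this problem a Bayesian form. They group inputs by the classes that the candidates predict and place an independent Dirichlet prior on each group. Their controller, PORTAL, queries by one-step decision value. They prove two sufficient conditions under which further labels are not worth buying. These conditions do not compare the controller with the best policy. It remains open whether any efficient rule is close to optimal in their model.

We settle this question in terms of one parameter. Let $\alpha$ be the smallest prior count of a contested class, including labels kept from earlier batches. Let $Z$ bound the number of groups, the number of candidates and the inverse price. For $\rho\ge\ln^3Z$ and large $Z$, the boundary between achievable and unachievable approximation ratios $\rho$ is

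$$\alpha\ln\rho\;\asymp\;\ln Z .$$

A simple rule achieves $\rho$ when the left side exceeds a constant multiple of the right. No polynomial-time policy does when it is of smaller order, under a standard complexity hypothesis.

Both directions come from the boundary of the simplex. A class probability with prior count $\alpha$ lies below $x$ times its mean with probability roughly $x^\alpha$. A search through $Z$ possibilities can therefore reach $x\approx Z^{-1/\alpha}$. For small $\alpha$, many candidates crowd near the best possible accuracy. Finding one that is cheap to verify is then a dense-subgraph problem. For large $\alpha$, the boundary is out of reach, and one-label scores control the value of every adaptive plan. Appendix D compares these results with earlier work.

## 2 Buying labels under shared feedback

### 2.1 The acquisition problem

There are $S$ strata with weights $w_s>0$ summing to one, and $K\ge2$ candidates. Candidate $a$ predicts class $p_{sa}$ in stratum $s$. The class probabilities $\theta_s$ are independent and Dirichlet, with positive counts $\alpha_{sy}$. Write $n_s=\sum_y\alpha_{sy}$ and $\pi_{sy}=\alpha_{sy}/n_s$. We assume $n_s\ge1$, as in PORTAL. The accuracy of $a$, its mean and the best accuracy are

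$$A_a(\theta)=\sum_s w_s\theta_{s,p_{sa}},\qquad \mu_a=\mathbb E A_a(\theta),\qquad F(\theta)=\max_aA_a(\theta).$$

A query in stratum $s$ returns an independent label from $\theta_s$ and costs $c\in(0,1)$. A policy queries adaptively, stops after $\tau$ labels and deploys a candidate $\hat a$. Its *regret* is $r=\mathbb E[F(\theta)-A_{\hat a}(\theta)]$. Its *cost* is

$$J=r+c\,\mathbb E\tau .$$

Let $J^*$ be the infimum over all policies, efficient or not. A policy is *$\rho$-competitive* if $J\le\rho\,(J^*+c)$. An instance has *size at most $Z$* if $S,K,1/c\le Z$.

Call a stratum *$\alpha$-weak* if the candidates disagree there and some predicted class has count below $\alpha$. Put

$$B_\alpha=\max\{w_s/n_s:\ s\text{ is }\alpha\text{-weak}\},$$

with $B_\alpha=0$ if there is no such stratum. In that case the prior has *strength* $\alpha$. New labels never increase $B_\alpha$.

### 2.2 One label lowers the regret of a sampled winner

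Let $W=W(\theta)$ be the best candidate, with ties broken by index. Deploying an independent draw from the law of $W$ has regret

$$R=\mathbb EF(\theta)-\mathbb E\mu_W=\sum_sR_s,\qquad R_s=w_s\,\mathbb E\big[\theta_{s,p_{sW}}-\pi_{s,p_{sW}}\big].$$

Deploying the candidate with the largest mean has regret at most $R$. Define the *score*

$$\kappa_s=\frac{R_s}{n_s+1}.$$

A label from stratum $s$ lowers $R$ by exactly $\kappa_s$ in expectation (Lemma 1). The score can be positive even when no single label changes the leader.

### 2.3 Query while that regret falls faster than the price

Our rule queries the stratum with the highest current score while that score exceeds $c$. It then deploys the candidate with the largest posterior mean.

To allow estimated scores, write $\kappa^*=\max_s\kappa_s$. Call a rule *greedy* if it meets three conditions:

1. It queries $s$ only when $\kappa_s\ge\frac12\max\{c,\kappa^*\}$.
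2. It stops only when $\kappa^*\le2c$.
3. It deploys a posterior-mean maximizer.

**The usual one-step value is not enough.** Take two strata with weights $1-c$ and $c$ and counts $(\alpha+2,\alpha,\alpha)$ and $(\alpha,\alpha,4\alpha\lceil1/c\rceil)$, where $\alpha\ge1$. Three candidates predict the class pairs $(1,1)$, $(1,2)$ and $(2,1)$. One label from the first stratum cannot change the leader. One from the second can, for as long as it has returned only class 3. With probability at least $1/2$, it returns only class 3 for $\lceil1/c\rceil$ queries. A rule that follows one-step decision value then spends at least 1 on labels or stops with regret $\Omega(\alpha^{-1/2})$. Sampling the first stratum instead costs $O(c^{1/3})$.

## 3 The history needed to choose labels well

### 3.1 Strong priors make one-step scores reliable

For $\frac12\le\alpha\le\Lambda$, set

$$\Lambda=2\ln\frac{24K^2}{c},\qquad L=2\cdot10^5\,\frac{\Lambda^2}{\alpha}\,e^{\Lambda/\alpha}.$$

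**Theorem 1 (Current scores bound every adaptive policy).** *If a policy has regret $r$ and draws $N_s$ labels from stratum $s$, then*

$$R\le L\Big(r+\sum_s\kappa_s\,\mathbb EN_s\Big)+18\Lambda B_\alpha+c. \tag{1}$$

The scores in (1) are computed before the policy starts. In particular, if every score is at most $c$, stopping at once has regret at most $LJ^*+18\Lambda B_\alpha+c$. The proof appears in Appendix A.

**Theorem 2 (Competitive acquisition).** *Every greedy rule satisfies*

$$J\le2\ln(e/c)\,\big(2LJ^*+18\Lambda B_\alpha+c\big). \tag{2}$$

*On instances of size at most $Z\ge3$, there are polynomial-time policies with the following guarantees.*

*(a) If the prior has strength $\alpha\ge\frac12$, the policy is $O(Z^{12/\alpha}\ln^2Z)$-competitive.*

*(b) For every prior, $J=O(\ln^2Z)\,(J^*+\sqrt c)$.*

Part (b) has a direct reading. Suppose some policy reaches regret $\epsilon$ with $m$ labels on average. Choosing $c=\epsilon/(m+1/\epsilon)$ gives regret $\tilde O(\epsilon)$ with $\tilde O(m+1/\epsilon)$ expected labels, where $\tilde O$ hides logarithms. The prior-free bound for sampling by weight is of order $\ln K/\epsilon^2$ labels. Appendix B proves the theorem.

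### 3.2 Weak priors defeat every efficient rule

The Exponential Time Hypothesis (ETH) says that 3-SAT has no subexponential-time algorithm. Gap-ETH says the same for separating satisfiable formulas from those in which every assignment violates a constant fraction of clauses. We assume both for bounded-error randomized algorithms.

**Theorem 3 (Hardness below the threshold).** *Let $\alpha(Z)\in\{\frac12,1,\frac32,\dots\}$ and $\rho(Z)\ge\ln Z$ be computable in time polynomial in $Z$. Consider instances of size at most $Z$ with two classes and a $\operatorname{Beta}(\alpha,\alpha)$ prior in every stratum. No policy running in time polynomial in $Z$ is $\rho$-competitive on all of them in either of these cases.*

*(a) Gap-ETH holds and $\alpha\ln\rho=o(\ln Z)$.*

*(b) ETH holds and $\alpha\ln\rho\le\ln Z/(\ln\ln Z)^{C_0}$, for an absolute constant $C_0$.*

Appendix C gives the reduction. Together, Theorems 2 and 3 locate the transition.

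**Corollary (Tractability threshold).** *Assume Gap-ETH, and consider priors of strength $\alpha(Z)\ge\frac12$, with $\alpha$ efficiently computable. A polynomial-time policy with a polylogarithmic competitive ratio exists if $\alpha=\Omega(\ln Z/\ln\ln Z)$. None exists if $\alpha=o(\ln Z/\ln\ln Z)$.*

For the second statement, round $\alpha$ up to a half-integer.

PORTAL starts each contested binary stratum at $\operatorname{Beta}(\frac12,\frac12)$. For that prior, Theorem 3(a) rules out every ratio $Z^{o(1)}$. The additive term in Theorem 2(b) therefore cannot be reduced to $c$ by any efficient method.

## 4 Conclusion

The prior counts decide whether near-optimal label acquisition is computationally feasible. With about $\ln Z/\ln\ln Z$ counts per contested class, one-step scores compete with every adaptive plan up to polylogarithmic factors. With asymptotically fewer, no efficient policy can do so under Gap-ETH.

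The constants in our upper bounds are large, and the best constant in the exponent remains open. The results assume a correct prior, stable label laws and an unlimited supply of queries in each stratum.

## A Current scores and adaptive policies

This appendix proves Theorem 1. A policy with low regret and a small total score yields two independent candidates that are both nearly best. A strong prior rules this out unless $R$ is small.

### A.1 Two posterior identities

**Lemma 1 (One-label drift).** *Each $R_s$ is nonnegative. One label from stratum $s$ lowers $R$ by $\kappa_s$ in expectation.*

*Proof.* Let $\theta^{(s)}$ be $\theta$ with $\theta_s$ replaced by $\pi_s$. Since $F$ is convex,

$$R_s=\mathbb E[A_W(\theta)-A_W(\theta^{(s)})]\ge\mathbb EF(\theta)-\mathbb EF(\theta^{(s)})\ge0.$$

A label $Y$ changes $\mu_a$ to $\mu'_a=\mu_a+w_s(\mathbf 1\{Y=p_{sa}\}-\pi_{s,p_{sa}})/(n_s+1)$. By the tower property, the new value of $R$ has mean $\mathbb EF(\theta)-\mathbb E\mu'_W$. Conditioning on $\theta$ gives $\mathbb E[\mu'_W-\mu_W]=\kappa_s$. ∎

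**Lemma 2 (An independent good candidate).** *For a policy as in Theorem 1 that stops almost surely, there is a joint law of $(\theta,\hat a,\hat a')$ with these properties. The vector $\theta$ has the prior law. The candidates $\hat a$ and $\hat a'$ are independent, and $\hat a'$ has the law of $W$. Finally,*

$$\mathbb E[F(\theta)-A_{\hat a}(\theta)]=r,\qquad\mathbb E[F(\theta)-A_{\hat a'}(\theta)]\le\sum_s\kappa_s\mathbb EN_s .$$

*Proof.* Run the policy. Let $\mathcal T$ be its transcript, including its randomness and its output $\hat a$. Let $z_s$ be its vector of label counts in stratum $s$.

Draw $\Gamma_{sy}\sim\operatorname{Gamma}(\alpha_{sy})$ independently of $\mathcal T$. Given $\mathcal T$, draw further independent variables $\Gamma'_{sy}\sim\operatorname{Gamma}(z_{sy})$, with $\operatorname{Gamma}(0)=0$. Normalize $\Gamma_s$ to obtain $\theta'_s$, and normalize $\Gamma_s+\Gamma'_s$ to obtain $\theta_s$.

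Given $\mathcal T$, the vector $\theta$ has the posterior law. Hence it has the prior law unconditionally, and $\hat a$ has regret $r$ against it. The vector $\theta'$ has the prior law and is independent of $\mathcal T$. Put $\hat a'=W(\theta')$.

A normalized Gamma vector is independent of its sum, so

$$\mathbb E[\theta_s\mid\theta',\mathcal T]=\frac{n_s\theta'_s+z_s}{n_s+N_s}=\frac{n_s\pi_s+z_s}{n_s+N_s}+\frac{n_s}{n_s+N_s}(\theta'_s-\pi_s).$$

The first term is the posterior mean, whose expectation is $\pi_s$. With $\delta_s=\mathbb E[N_s/(n_s+N_s)]$, it follows that $\mathbb E[\theta_s\mid\theta']=\theta'_s-\delta_s(\theta'_s-\pi_s)$. Therefore

$$\mathbb EA_{\hat a'}(\theta)=\mathbb EF(\theta')-\sum_s\delta_sR_s .$$

Now use $\mathbb EF(\theta')=\mathbb EF(\theta)$, $R_s\ge0$ and $\delta_s\le\mathbb EN_s/(n_s+1)$. ∎

### A.2 Paired differences and the simplex boundary

Fix candidates $a,a'$. In this subsection, sums and maxima over $s$ cover only the strata where they disagree.

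Let $d_s(y)=\mathbf 1\{y=p_{sa}\}-\mathbf 1\{y=p_{sa'}\}$, and let $v_s(\theta)$ be its variance when $y\sim\theta_s$. Sort the classes into at most three groups by the value of $d_s$. Let $\varphi_s$ be the $\theta_s$-probability of a group with the largest prior count. Let $u_s$ be the smaller of that count and the count of its complement. Then

$$v_s(\theta)\ge\varphi_s(1-\varphi_s),\qquad n_sv_s(\pi)\le8u_s,\qquad u_s\ge\min\{\alpha_{s,p_{sa}},\alpha_{s,p_{sa'}}\}. \tag{3}$$

The first bound holds because the values of $d_s$ are at least 1 apart. The second holds because they are at most 2 apart and the complement has count at most $2u_s$. For the third, the largest group outweighs both predicted classes, and its complement contains at least one of them.

Put

$$b_s=w_s/n_s,\qquad b=\max_sb_s,\qquad V=\sum_sb_s^2u_s .$$

Call the pair *regular* if it disagrees somewhere and $V\ge\alpha b^2$. Set $\sigma_{aa'}=\sqrt{V/\alpha}$ for regular pairs and $\sigma_{aa'}=0$ otherwise. Since $u_s\le n_s/2$, we have $V\le\frac12$ and $\sigma_{aa'}\le1$.

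If a pair disagrees somewhere and is not regular, the stratum attaining $b$ has $u_s<\alpha$. By (3) it is $\alpha$-weak, so $b\le B_\alpha$.

**Lemma 3 (Upper tail).** *Fix $t_s\in[0,1]$ and let $\xi_a=\sum_{s=1}^St_sw_s(\theta_{s,p_{sa}}-\pi_{s,p_{sa}})$. With probability at least $1-e^{-\Lambda}$,*

$$\xi_a-\xi_{a'}\le6\Lambda(\sigma_{aa'}+B_\alpha).$$

*Proof.* Let $f=d_s-\langle d_s,\pi_s\rangle$, so that $|f|\le2$ and $\sum_y\alpha_{sy}f(y)=0$. Represent $\theta_s$ as a normalized Gamma vector. Its sum has mean $n_s$ and is independent of $\theta_s$. For $0\le\lambda<n_s/2$, Jensen's inequality gives

$$\ln\mathbb Ee^{\lambda\langle f,\theta_s\rangle}\le-\sum_y\alpha_{sy}\ln\Big(1-\frac{\lambda f(y)}{n_s}\Big)\le\frac{8u_s(\lambda/n_s)^2}{2(1-2\lambda/n_s)} .$$

The last step uses $-\ln(1-x)-x\le x^2/(2(1-|x|))$ and (3).

Thus $\ln\mathbb Ee^{\lambda(\xi_a-\xi_{a'})}\le8V\lambda^2/(2(1-2b\lambda))$ for $0\le\lambda<1/(2b)$. The sub-gamma tail bound (Boucheron et al., 2013, Section 2.4) shows that $\xi_a-\xi_{a'}$ exceeds $4\sqrt{V\Lambda}+2b\Lambda$ with probability at most $e^{-\Lambda}$.

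For a regular pair, $b\le\sigma_{aa'}$ and $V=\alpha\sigma_{aa'}^2$. Otherwise $b\le B_\alpha$ and $V\le\alpha B_\alpha^2$. In both cases, $\alpha\le\Lambda$ gives the claim. ∎

The next lemma is the source of the exponent $1/\alpha$. It bounds the chance that the label noise separating two candidates nearly vanishes.

**Lemma 4 (Lower tail of the noise).** *Let $Q=\sum_sb_s^2n_sv_s(\theta)$ and $x=e^{-1-\Lambda/\alpha}$. For a regular pair, $\Pr(Q\le xV/4)\le e^{-\Lambda}$.*

*Proof.* First let $\varphi\sim\operatorname{Beta}(u,n-u)$ with $u\le n/2$. Put $Y=\varphi(1-\varphi)$ and $M(t)=\mathbb Ee^{-tY}$. Integration by parts gives $\mathbb E[Yf'(\varphi)+(u-n\varphi)f(\varphi)]=0$ for smooth $f$. Taking $f=(1-2\varphi)e^{-tY}$ with $t\ge0$ yields

$$\mathbb E\big[(u-n\varphi)(1-2\varphi)e^{-tY}\big]=\mathbb E\big[Y\big(2+t(1-2\varphi)^2\big)e^{-tY}\big]\le-(2+t)M'(t).$$

Also $(u-n\varphi)(1-2\varphi)=u+(n-2u)\varphi-2nY\ge u-2nY$. Hence $uM(t)\le-(2n+2+t)M'(t)$. For $n\ge1$, integration gives

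$$M(t)\le\Big(1+\frac t{2n+2}\Big)^{-u}\le\Big(1+\frac t{4n}\Big)^{-u}.$$

Apply this to $\varphi_s$ or $1-\varphi_s$ in each stratum. By (3), independence and concavity of the logarithm,

$$\mathbb Ee^{-tQ}\le\prod_s(1+tb_s^2/4)^{-u_s}\le(1+tb^2/4)^{-V/b^2}.$$

Markov's inequality with $t=4/(xb^2)$ gives $\Pr(Q\le xV/4)\le(ex)^{V/b^2}$. Since $V/b^2\ge\alpha$, this is at most $e^{-\Lambda}$. ∎

### A.3 Two independent candidates cannot both be nearly best

**Lemma 5 (Separation).** *Let $\theta$ have the prior law. Let $\hat a,\hat a'$ be independent of each other, with $\hat a'$ distributed as $W$. Both may depend on $\theta$. Then*

$$R\le L\,\mathbb E\big[2F(\theta)-A_{\hat a}(\theta)-A_{\hat a'}(\theta)\big]+18\Lambda B_\alpha+c .$$

*Proof.* Put

$$\varepsilon=1/L,\qquad q=K^2e^{-\Lambda},\qquad\Delta=6\Lambda B_\alpha+2q,\qquad\bar\sigma=\mathbb E\sigma_{\hat a\hat a'}.$$

*Step 1: selection bias.* We claim that, for any weights $t_s$ in Lemma 3,

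$$\mathbb E\xi_{\hat a},\ \mathbb E\xi_{\hat a'},\ R\ \le\ 6\Lambda\bar\sigma+\Delta. \tag{4}$$

Let $a''$ be a copy of $\hat a'$ independent of everything else. Then $\mathbb E\xi_{a''}=0$, and $(\hat a,a'')$ has the same law as $(\hat a,\hat a')$. Lemma 3 holds for all pairs at once with probability at least $1-q$. Since $|\xi_a-\xi_{a'}|\le2$ always, $\mathbb E[\xi_{\hat a}-\xi_{a''}]\le6\Lambda\bar\sigma+\Delta$.

The same argument with an independent copy of $\hat a$ bounds $\mathbb E\xi_{\hat a'}$ and $\mathbb E\xi_W$. When every $t_s=1$, the latter equals $R$.

*Step 2: a perturbation.* Given $(\theta,\hat a,\hat a')$, draw $k_s=\lceil n_s/\varepsilon\rceil$ fresh labels from each $\theta_s$. Let $\tilde\theta$ be the posterior mean given these labels alone. Jensen's inequality gives $\mathbb EF(\tilde\theta)\le\mathbb EF(\theta)$. Also

$$\mathbb E[\tilde\theta_s\mid\theta,\hat a,\hat a']=\theta_s-\varepsilon t_s(\theta_s-\pi_s),\qquad t_s=\frac{n_s}{\varepsilon(n_s+k_s)}\in[0,1].$$

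By (4),

$$\mathbb E[A_{\hat a}(\tilde\theta)+A_{\hat a'}(\tilde\theta)]\ge\mathbb E[A_{\hat a}(\theta)+A_{\hat a'}(\theta)]-2\varepsilon(6\Lambda\bar\sigma+\Delta). \tag{5}$$

*Step 3: the perturbation separates the pair.* By Lemma 4, with probability at least $1-q$, every regular pair has $Q>xV/4$. Condition on such a $\theta$ and on a regular value $(a,a')$ of $(\hat a,\hat a')$. Write $\sigma=\sigma_{aa'}$.

The difference $A_a(\tilde\theta)-A_{a'}(\tilde\theta)$ is a constant $e_0$ plus a sum $\zeta$ of independent centered variables. Each is bounded by $2\varepsilon b\le2\varepsilon\sigma$. Since $n_s\ge1$ and $\varepsilon\le\frac1{10}$, we have $n_s+k_s\le1.2\,n_s/\varepsilon$. The variance of $\zeta$ is therefore

$$U=\sum_s\frac{w_s^2k_sv_s(\theta)}{(n_s+k_s)^2}\ge\frac{\varepsilon Q}2\ge\frac{\varepsilon x\alpha\sigma^2}8\ge8000\,\Lambda^2\varepsilon^2\sigma^2 .$$

The last step uses $x\alpha=(2\cdot10^5/e)\Lambda^2\varepsilon$.

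It follows that $\mathbb E\zeta^4\le3U^2+4\varepsilon^2\sigma^2U\le4U^2$. Hölder's inequality gives $\mathbb E|\zeta|\ge U^{3/2}/(\mathbb E\zeta^4)^{1/2}\ge\sqrt U/2$. Since $|e_0|\le\mathbb E|e_0+\zeta|$, the triangle inequality gives

$$\mathbb E|e_0+\zeta|\ge\tfrac12\mathbb E|\zeta|\ge18\Lambda\varepsilon\sigma.$$

Averaging and using $\sigma\le1$,

$$\mathbb E|A_{\hat a}(\tilde\theta)-A_{\hat a'}(\tilde\theta)|\ge18\Lambda\varepsilon(\bar\sigma-q). \tag{6}$$

*Step 4: conclusion.* We have $2F\ge A_{\hat a}+A_{\hat a'}+|A_{\hat a}-A_{\hat a'}|$ at $\tilde\theta$. Combining this with $\mathbb EF(\tilde\theta)\le\mathbb EF(\theta)$, (5), (6) and then (4),

$$\mathbb E\big[2F(\theta)-A_{\hat a}(\theta)-A_{\hat a'}(\theta)\big]\ge\varepsilon(6\Lambda\bar\sigma-2\Delta-18\Lambda q)\ge\varepsilon(R-3\Delta-18\Lambda q).$$

Finally, $3\Delta+18\Lambda q\le18\Lambda B_\alpha+24\Lambda q$, and $24\Lambda q\le24K^2e^{-\Lambda/2}=c$. ∎

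Lemmas 2 and 5 together prove Theorem 1.

## B The cost of greedy acquisition

### B.1 A potential argument

Fix any benchmark policy with finite cost. Run it on its own fresh labels from the same $\theta$. Let $\mathcal F_t$ be the greedy rule's history after $t$ labels. Let $r_t$ and $m_t$ be the benchmark's conditional regret and conditional expected label count given $\mathcal F_t$. Then

$$y_t=L(r_t+2cm_t)+18\Lambda B_\alpha+c$$

is a martingale, where $B_\alpha$ is held at its initial value.

Write $R^{(t)}$ and $\kappa^*$ for the values of $R$ and the largest score under the current posterior. The benchmark is a valid policy for this posterior. Theorem 1 therefore gives

$$R^{(t)}\le y_t\max\{1,\kappa^*/(2c)\}. \tag{7}$$

Define

$$\Psi_t=\min_{0<\lambda\le1}\big[\lambda R^{(t)}+y_t\ln(1/\lambda)\big].$$

The minimizer is $\lambda_t=\min\{1,y_t/R^{(t)}\}$. Since $R^{(t)}\le1$ and $y_t\ge c$, we have $0\le\Psi_t\le y_t\ln(e/c)$.

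Suppose the rule queries $s$. Use $\lambda_t$ in the definition of $\Psi_{t+1}$. Lemma 1 and (7) give

$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t,s]\le\Psi_t-\lambda_t\kappa_s\le\Psi_t-\min\Big\{1,\frac{2c}{\kappa^*}\Big\}\frac{\max\{c,\kappa^*\}}2\le\Psi_t-\frac c2 .$$

When the rule stops, (7) gives $R^{(\tau)}\le y_\tau$. Thus $\Psi_\tau=R^{(\tau)}$, which bounds the posterior regret of the deployed candidate. Optional stopping for the nonnegative supermartingale $\Psi_{t\wedge\tau}+\frac c2(t\wedge\tau)$ yields

$$J\le c\,\mathbb E\tau+\mathbb E\Psi_\tau\le2\Psi_0\le2y_0\ln(e/c).$$

Taking the infimum over benchmarks proves (2).

### B.2 The two guarantees

For part (a), first suppose $\alpha\le\Lambda$. Then $B_\alpha=0$ and

$$L\le2\cdot10^5\Lambda e^{2\Lambda/\alpha}\le2\cdot10^5\Lambda(24Z^3)^{4/\alpha}=O(Z^{12/\alpha}\ln Z).$$

If $\alpha>\Lambda$, apply (2) with $\Lambda$ in place of $\alpha$. Then $L=O(\Lambda)$.

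For part (b), begin with a pilot of $\lfloor w_s/\sqrt c\rfloor$ labels in each stratum. It costs at most $\sqrt c$. Afterwards every stratum has $w_s/n_s\le\sqrt c$. Run the argument of Section B.1 from that point, with $\alpha=\Lambda$ and with $\sqrt c$ in place of $B_\alpha$. The pilot does not change the mean of the martingale $y_t$, so part (b) follows.

### B.3 Estimated scores

Each score is the posterior mean of a variable in $[-1,1]$. By Hoeffding's inequality, $O(c^{-2}\ln(S/c))$ posterior draws estimate all scores to within $c/4$, except with probability $c^2/2$. We count a Gamma draw as one operation. Classes that no candidate predicts in a stratum can be merged.

Query the stratum with the largest estimate if that estimate exceeds $c$, and stop otherwise. With accurate estimates, a queried stratum has $\kappa_s\ge\max\{3c/4,\,3\kappa^*/5\}$. Stopping implies $\kappa^*\le5c/4$. The rule is therefore greedy.

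Truncate it after $\lceil1/c\rceil$ queries. This at most doubles its cost, because on truncated runs the labels already cost at least 1. Some estimate fails with probability at most $c$, which adds $O(c)$ to the cost. The running time is polynomial in $Z$. This completes the proof of Theorem 2. ∎

## C Hardness for weak priors

### C.1 The source problem

Given a graph on $n$ vertices and an integer $k\le n$, the gap problem $\mathrm{DkS}(\delta)$ asks us to distinguish two cases.

- **Yes:** the graph contains a $k$-clique.
- **No:** every $k$ vertices span at most $\delta\binom k2$ edges.

Manurangsi (2017) proves that $\mathrm{DkS}(\delta)$ has no polynomial-time algorithm in two regimes. Under ETH, this holds for $\delta=n^{-1/(\ln\ln n)^{c_0}}$, where $c_0$ is an absolute constant. Under Gap-ETH, it holds for $\delta=n^{-f(n)}$ and every $f=o(1)$. The reductions are deterministic, so the randomized hypotheses also exclude randomized algorithms.

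Let $n$ be large. Put $Z=n^{14}$, $\alpha=\alpha(Z)$ and $\rho=\rho(Z)$. Define

$$g=\lceil\rho\ln^2n\rceil,\qquad h=(4g)^{2\alpha},\qquad\eta=h^{-18}.$$

Since $\rho\ge\ln Z$, we have $\ln(1/\eta^2)=O(\alpha\ln\rho)$. Under either hypothesis of Theorem 3, with $C_0=c_0+1$, the problem $\mathrm{DkS}(\eta^2)$ is therefore hard. Both hypotheses also give $g\le n$ and $\alpha\le\ln Z$. We show that a $\rho$-competitive policy would solve $\mathrm{DkS}(\eta^2)$.

If $2\le k<1/\eta$, a No instance has no edges and the problem is trivial. So assume $k\ge h^{18}$.

### C.2 The acquisition instance

Set

$$X=\big\lceil(k/h^8)^{1/(2\alpha)}\big\rceil,\qquad G=X^{2\alpha},\qquad N=\lceil32gG^2/k\rceil .$$

Since $2^{2\alpha}\le h$ and $4g\le h$,

$$\frac k{h^8}\le G\le\frac k{h^7},\qquad2\le X\le G\le n,\qquad G^2\ge k,\qquad N\le\frac{33gG^2}k\le G. \tag{8}$$

Add $512gG^4$ disjoint edges on new vertices, called *decoys*. In the No case, any set of at most $k$ vertices now spans at most $\eta^2k^2/2+k/2\le\eta k^2$ edges.

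A *block* is a pair of strata with a common *scale*. Give each vertex $N$ blocks of scale $X$. Give each edge one block of scale $X^2$. A stratum of scale $x_s$ has weight $w_s=x_s/\sum_{s'}x_{s'}$. Its probability of class 1, now written $\theta_s$, has the prior $\operatorname{Beta}(\alpha,\alpha)$.

A candidate consists of an edge's block and one block at each endpoint. It predicts class 1 on these six strata and class 2 elsewhere. The six strata have the same total weight for every candidate. Hence $A_a(\theta)$ equals a term independent of $a$ minus $\omega D_a$, where

$$D_a=\sum_{s\in a}x_s(1-\theta_s)\in[0,6X^2],\qquad\omega=\frac2{\sum_sx_s}.$$

We call $D_a$ the *deficit*. A policy's regret is $\omega\,\mathbb E[D_{\hat a}-\min_aD_a]$. Set the price to

$$c=\frac{\omega}{g^3G^2}.$$

By (8), $S=O(n^6)$, $K=O(n^7)$ and $1/c=O(n^{13})$. The instance has size at most $Z$.

### C.3 Testing a block

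To *test* a block of scale $x$, query both strata in each of $T=\lceil\alpha(x-1)\rceil$ rounds. Stop after the first round that shows class 2. The block *passes* if no such round occurs.

**Lemma 6 (Block tests).** *For an untouched block of scale $x\in\{X,X^2\}$, the following hold.*

*(i) It passes with probability at least $x^{-2\alpha}/8$.*

*(ii) The test uses at most $g/34$ labels in expectation.*

*(iii) After a pass, each stratum has posterior mean $\mathbb E[x(1-\theta_s)]\le1$.*

*(iv) Call the block good if both strata have $x(1-\theta_s)\le g$. This has probability at most $hx^{-2\alpha}$.*

*Proof.* The moments are $\mathbb E\theta_s^j=\prod_{i<j}\frac{\alpha+i}{2\alpha+i}$.

For (i), the pass probability is $(\mathbb E\theta_s^T)^2$, and

$$\mathbb E\theta_s^T\ge\exp\Big(-\sum_{i<T}\frac\alpha{\alpha+i}\Big)\ge e^{-1}\Big(\frac\alpha{\alpha+T-1}\Big)^\alpha\ge e^{-1}x^{-\alpha}.$$

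For (ii), $\alpha\ge\frac12$ gives $\mathbb E\theta_s^j\le\prod_{i<j}\frac{2i+1}{2i+2}\le(2j+1)^{-1/2}$. The expected label count is $2\sum_{j<T}(\mathbb E\theta_s^j)^2\le2(1+\ln T)=O(\ln n)$, while $g\ge\ln^2n$.

For (iii), the posterior mean of $1-\theta_s$ is $\alpha/(2\alpha+T)\le1/x$.

For (iv), the variable $4\theta_s(1-\theta_s)$ is $\operatorname{Beta}(\alpha,\frac12)$, which stochastically dominates $\operatorname{Beta}(\alpha,1)$. Thus $\Pr(1-\theta_s\le y)\le(4y)^\alpha$. Take $y=g/x$ and square. ∎

Here $x^{2\alpha}$ equals $G$ for vertex blocks and $G^2$ for edge blocks.

The decoys ensure that a candidate with a small deficit exists in both cases. For each decoy, imagine testing its edge block and one block at each endpoint. All three pass with probability at least $1/(512G^4)$, independently across decoys. Some decoy succeeds except with probability $e^{-g}$. By (iii),

$$\mathbb E\min_aD_a\le6+6X^2e^{-g}\le7. \tag{9}$$

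### C.4 A clique gives a cheap policy

In the Yes case, test all blocks of the $k$ clique vertices. Since $N\le G$, each vertex has a passing block with probability at least $1-e^{-N/(8G)}\ge N/(16G)$, independently. The expected number of such vertices is at least $2gG$. By Chernoff's bound, there are at least $gG$ of them except with probability $e^{-g/4}$.

Choose $gG$ of these vertices and test the blocks of all edges between them. There are between $g^2G^2/4$ and $g^2G^2$ such edges. One passes except with probability $e^{-g^2/32}\le e^{-g/4}$. Deploy that edge with passing blocks at its endpoints. If either stage fails, deploy any candidate.

The expected deficit is at most $6+12X^2e^{-g/4}\le7$. The policy tests at most $kN+g^2G^2\le34g^2G^2$ blocks, so it uses at most $g^3G^2$ labels in expectation. Hence

$$J^*\le8\omega. \tag{10}$$

### C.5 Without a dense subgraph, adaptivity does not help

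In the No case, suppose some policy has cost at most $\omega g/4$. Then $\mathbb E\tau\le g^4G^2/4$.

For the analysis, *expose* both parameters of a block when the policy first queries it. At the end, expose the three blocks of $\hat a$ as well. The expected number of exposures is at most $g^4G^2$. At every time, the unexposed blocks are independent and have the prior law.

Call a vertex *found* once one of its exposed blocks is good. Suppose that all three blocks of $\hat a$ are good. Looking at the moment when its edge block was exposed, we see that one of three events occurs.

1. *More than $k$ vertices are eventually found.* Each exposure finds a vertex with conditional probability at most $h/G$. By Markov's inequality and (8), this event has probability at most $g^4hG/k\le1/h$.

2. *A good edge block is exposed while both endpoints are found and at most $k$ vertices are found.* The found set only grows. All edges exposed under these conditions therefore lie in one set of at most $k$ vertices, so there are at most $\eta k^2$ of them. Each is good with conditional probability at most $h/G^2$. The event has probability at most $\eta k^2h/G^2\le\eta h^{17}=1/h$.

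3. *A good edge block is exposed while an endpoint is not found, and the first such endpoint has a good unexposed block.* For each exposure, this has conditional probability at most $(h/G^2)(Nh/G)$. The event has probability at most $g^4h^2N/G\le33g^5/h^5\le33/1024$.

These probabilities sum to less than $\frac12$. With probability at least $\frac12$, some block of $\hat a$ is not good, and then $D_{\hat a}>g$. By (9), the regret is at least $\omega(g/2-7)>\omega g/4$. This contradicts the assumed cost. Every policy therefore has

$$J>\omega g/4. \tag{11}$$

### C.6 Completing the reduction

By (10) and $c\le\omega$, a $\rho$-competitive policy costs at most $9\rho\omega$ in the Yes case. By (11), it costs more than $\rho\omega(\ln^2n)/4$ in the No case.

If the policy runs in polynomial time, we can simulate it on parameters drawn from the prior. The realized costs and $1/\omega$ are polynomially bounded. Polynomially many runs therefore estimate its cost to within $\omega$ with high probability. This decides $\mathrm{DkS}(\eta^2)$ and proves Theorem 3. ∎

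## D Related work

### D.1 Guarantees for acquiring information

The model is that of Zhang et al. (2026). Their one-step value is the knowledge gradient (Frazier et al., 2008), whose difficulty with non-concave information value is well known (Frazier and Powell, 2010). Wang and Powell (2016) obtain finite-time guarantees for it under submodularity assumptions. Theorem 2 needs no such assumption.

Adaptive submodularity gives general guarantees for greedy acquisition (Golovin and Krause, 2011). Chen et al. (2017) use a surrogate objective for noisy tests over a finite set of hidden states. Their bound depends on the number of states and on the noise level. Guha and Munagala (2013) approximate the expected reward for independent arms, which does not give a multiplicative bound on regret. Mussmann (2026) bounds the risk ratio of greedy design in linear regression, where adaptivity brings no benefit.

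Krause and Guestrin (2009) prove hardness of optimizing information value in graphical models. Berker et al. (2026) prove hardness of computing it in extensive-form decision problems. Theorem 3 instead uses independent conjugate priors and a single choice from an explicit list. We know of no earlier result that relates approximability to prior strength.

### D.2 Ideas used in the proofs

The quantity $R$ is the one-step regret of Thompson sampling studied by Russo and Van Roy (2016). Cuong et al. (2013) choose queries through the error of a posterior-sampled hypothesis. Russo and Van Roy (2022) show that seeking the exact winner is wasteful when many actions are nearly best. Our hard instances exploit that situation.

The coupling in Lemma 2 is in the spirit of the decision-tree argument of O'Donnell et al. (2005). Lemma 5 bounds the coexistence of distant near-maximizers, a theme developed for Gaussian fields by Chatterjee (2014). The potential in Appendix B adapts the analysis of greedy covering (Wolsey, 1982). The hardness of densest subgraph is due to Manurangsi (2017) and is used as a black box.
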